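# Data Reuse with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online tracking of a mean that changes $S$ times among $M$ recurring values over $T$ rounds. Reusing past data can lower the cumulative absolute error from $\sigma\sqrt{ST}$ to $\sigma\sqrt{MT}$. We ask how much must be remembered to obtain this gain, or any part of it. With $b$ bits per value, the minimax estimation cost is $\sigma\sqrt{ST}\,2^{-b/2}$ until it comes within a logarithmic factor of $\sigma\sqrt{MT}$. The full gain has a sharp threshold at $\log_2(S/M)$ bits per value, which does not grow with the horizon. We determine the whole curve up to constants when the values occupy a range proportional to $M$ times their separation and $M\ge\log^2T$. Our algorithm, Modular Reuse (MR), stores the middle digits of each value and re-estimates the leading digits at every visit. The matching lower bound applies to all finite-state learners.

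## 1 Introduction

### 1.1 Background and Overview

A learner in a recurrent environment can draw on earlier visits to the current regime. Gafni, Iyengar and Zeevi (2026) quantify this benefit for a piecewise-constant mean, with $S$ changes among $M$ *classes*, observed in noise of scale $\sigma$. Estimating each segment afresh gives $L_1$ regret of order $\sigma\sqrt{ST}$, their *no-reuse benchmark*. Pooling all data from each class gives $\sigma\sqrt{MT}$, their *perfect-reuse benchmark*. Their Exposure-Capped Reuse (ECR) algorithm nearly attains the latter when changes are not too frequent. It keeps a real-valued summary of every detected segment.

**The storage problem.** Whatever is reused must first be stored. How much of the gap between the two benchmarks does one bit of storage close?

The obvious approach is to round each class mean to $b$ binary digits. A segment of length $L=T/S$ already reveals its mean to accuracy $\sigma/\sqrt L$. Rounding therefore helps only when $b$ exceeds about $\frac12\log_2L$, and it needs more memory as segments lengthen.

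**Which digits to keep.** The leading digits are cheap to relearn. Suppose the learner stores only $\theta\bmod\delta$, using $b$ bits. When class $\theta$ returns, about $\sigma^2/\delta^2$ fresh samples identify the missing multiple of $\delta$, at a cumulative loss of order $\sigma^2/\delta$. The rest of the segment costs $L\delta2^{-b}$. The best $\delta$ gives $\sigma\sqrt L\,2^{-b/2}$ per segment, so *every two bits per class halve the regret*.

This calculation assumes that the residues are already known and that changes are announced. It also leaves open whether another encoding does better. We address both issues.

### 1.2 Main contributions

Write $N=S/M$ for the average number of visits per class.

**Reuse from residues.** For any power of two $q\le N$, MR has regret $O(\sigma\sqrt{ST/q})$ plus a switching cost. It uses

$$(1+O(q/N))\log_2q$$

bits per class, apart from addressing and scratch space (Th. 4.1). It needs no minimum spacing between changes.

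**A matching lower bound.** Every learner with this regret needs $(1+\Omega(q/N))\log_2q-O(1)$ bits per class, even if change points and labels are revealed (Th. 4.2). The term $\log_2q$ pays for storing the means. The remainder pays for learning them from a stream, and the two costs add.

**The memory–regret curve.** These bounds give the minimax regret as a function of memory (Cor. 4.3) and the threshold for perfect reuse (Cor. 4.4).

### 1.3 Related literature

**Learning with recurrence.** The model is that of Gafni et al. (2026). We borrow their decision/estimation split and their principle that the cumulative influence of stored data should be bounded. Long-term-memory regret bounds (Bousquet and Warmuth, 2002; Assos et al., 2026) and library-based recovery bounds (Lou, 2026) also quantify gains from recurrence. Our question is how the gain depends on the number of stored bits. Chen et al. (2022) prove memory lower bounds for continual PAC learning. There, old tasks must be retained outright, whereas here each return brings fresh data.

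**Coding with side information.** Storing a residue and decoding it with side information is a classical idea (Wyner and Ziv, 1976; Zamir et al., 2002). Mayekar et al. (2020) use it for distributed mean estimation, and Wetterwald et al. (2026) study estimation aided by a quantized parameter. In our problem the side information arrives gradually, and the learner incurs loss while waiting for it. This is the source of the exponent $b/2$.

**Streaming estimation.** Berg et al. (2023) survey inference with finite memory. The closest result is by Wu, Wang and Deng (2026), who determine the terminal risk of estimating a stationary Gaussian mean vector with a given number of states. They identify a logarithmic cost of working memory and attain it by sharing workspace among coordinates. Our secondary term $(q/N)\log q$ is the counterpart of that cost. We need to charge it only to the memory left over after storage, so we prove an entropy version of their Fisher-information bound (Lemma B.2). That proof uses an information sum from Braverman, Garg and Woodruff (2020). The $2^{-b/2}$ law concerns repeated relearning and does not arise in the stationary problem.

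## 2 Problem formulation

The learner observes $X_t=\mu_t+\varepsilon_t$ for $t=1,\dots,T$. The noises are i.i.d., centered and sub-Gaussian with variance proxy $\sigma^2$. The deterministic sequence $\mu_t$ changes at most $S$ times. It takes values in an unknown set $\Theta\subset[0,D]$ of at most $M$ points, any two of which are at least $\Delta$ apart. Let $\mathcal E$ denote this class of environments, and put

$$N=\frac SM,\qquad \kappa=\frac{D}{M\Delta},\qquad \Gamma=S\Big(D+\frac{\sigma^2\log T}{\Delta}\Big).$$

We call $\Gamma$ the *switching cost*. Throughout we assume $M\ge2$, $2M\le S<T$, $\kappa\ge2$ and $\sigma/T\le\Delta\le D\le\sigma T$. The learner knows $T,S,M,\Delta,D,\sigma$. Constants $c,C$ are positive and universal unless stated otherwise, and $\log$ is the natural logarithm.

A policy has *$b$ bits per class* if it has a state $Z_t$ taking at most $2^{bM}$ values, with $Z_0$ fixed and

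$$\widehat\mu_t=h_t(Z_{t-1},\omega),\qquad Z_t=f_t(Z_{t-1},X_t,\omega).$$

Here $\omega$ is an independent random seed, and $f_t,h_t$ are arbitrary measurable maps. The state need not be divided among classes. Let $\Pi_b$ be the set of such policies, and define

$$R_T(\pi;\nu)=\mathbb E\sum_{t=1}^T|\widehat\mu_t-\mu_t|,\qquad R_T^\star(b)=\inf_{\pi\in\Pi_b}\sup_{\nu\in\mathcal E}R_T(\pi;\nu).$$

## 3 The Modular Reuse (MR) Algorithm

MR takes a parameter $q=2^Q\le N$, where $Q\ge0$ is an integer. We rescale so that $\sigma^2=3/4$ and round each observation, randomly and without bias, to a neighboring integer. By Hoeffding's lemma the resulting noises are independent, centered and $1$-sub-Gaussian. In these units, let $\lambda=\sqrt{6\log T}$ and $\eta=\Delta/25$. Let $\ell\ge1$ be the least power of two with $\lambda/\sqrt\ell\le\eta$, and set

$$g=\Big\lceil\max\Big\{\frac{T}{Sq\ell},\log T\Big\}\Big\rceil,\qquad \delta=\frac1{\sqrt{g\ell}},\qquad G=\frac{2N}q.$$

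### 3.1 Runs and the pilot estimate

Time is cut into *blocks* of $2\ell$ rounds. In block $i$, let $Y_i$ be the average over odd rounds (the decision stream) and $W_i$ the average over even rounds (the estimation stream).

Completed blocks are grouped into *runs*. The *address* $a$ of a run is the integer nearest to $Y_i/\eta$, where $i$ is its first block. Each subsequent block $i$ joins the run if $|Y_i-a\eta|\le3\eta$, and otherwise opens a new run.

For $j\ge0$, *epoch* $j$ of a run consists of its blocks in positions $2^j,\dots,2^{j+1}-1$. The *pilot* is the average of $W_i$ over the last completed epoch of the current run.

### 3.2 Records

Long-term memory is a table of *records*, each filed under an integer key. A run with address $a$ is served by the record under the first of the keys $a-8,\dots,a+8$ that is in use. A record holds a rank $r\in\{0,\dots,Q\}$ and a residue $z\in\{0,\dots,2^r-1\}$. It represents the lattice

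$$\mathcal L=\delta\,(z2^{-r}+\mathbb Z).$$

A new record has $r=z=0$. A run without a record uses $\delta\mathbb Z$.

Each run is also cut into *frames* of $g$ blocks. The *value* of a completed frame is its average of $W_i$, rounded to the nearest multiple of $\delta/q$. If the run has a record, the frame is *delivered* to it. Otherwise a record with key $a$ is created with probability $1/N$. Random admission keeps mixtures of short segments from filling the table.

When $\kappa>q^3$, each key $k$ is replaced by $\phi(k)$, where $\phi$ is drawn from a 2-universal hash family with $Mq^3$ values (Carter and Wegman, 1979).

### 3.3 Intermittent training

Improving a residue takes more space than holding it, so records train only occasionally. Each record passes through stages $s=1,2,\dots$, with $r_s=\min\{s,Q\}$ and $n_s=4^{r_s}$.

A stage begins with a waiting period, during which each delivered frame starts training with probability $1/(Gn_s)$. Training uses that frame and the next $n_s-1$ delivered frames. The record counts these frames and sums their values modulo $n_s\delta$, which determines their average modulo $\delta$. This average, rounded to the nearest multiple of $\delta2^{-r_s}$, gives the new residue of rank $r_s$, and the stage ends.

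The current rank determines the parameters of the next stage, so $s$ is not stored. Retraining continues at the top rank. This bounds the expected influence of contaminated data without exposure counters.

### 3.4 Output estimator

**Algorithm 1: Modular Reuse, round $t$.**

1. Let $x$ be the point of the current run's lattice nearest to the pilot. During the first block, let $x=0$.
2. For $n=\ell,\ell/2,\dots,1$ in this order, take the latest completed window of the form $(jn,(j+1)n]$, if there is one. Project $x$ onto the interval of radius $\lambda/\sqrt n$ around the window's average.
3. Predict the projection of $x$ onto $[0,D]$.
4. Observe $X_t$. If a block ends, update the run, pilot, frame and table.

If the memory budget would be exceeded, MR halts and predicts $0$ thereafter.

## 4 Regret analysis

### 4.1 Upper bound

**Theorem 4.1 (Regret and memory of MR).** *For every power of two $q\in[1,N]$ and every $\nu\in\mathcal E$,*

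$$R_T(\mathrm{MR};\nu)\le C\sigma\sqrt{ST/q}+C\Gamma,$$

*with a budget of*

$$\Big(1+\frac{10q}N\Big)\log_2q+\log_2\min\{\kappa,q^3\}+C\Big(1+\frac{\log^2T}M\Big)\tag{1}$$

*bits per class.*

The three terms in (1) pay for residues and training, for addresses, and for bookkeeping.

**Proof sketch.** Finding the right lattice point costs $O(1/\delta)$ per run. A fully trained residue costs $O(\delta/q)$ per round. A residue is used for about $G$ times as many frames as it was trained on, but each frame enters training with probability $O(1/G)$. These factors cancel, so contamination is charged only a constant number of times. The same probability bound shows that few records train at once. Appendix A gives the proof.

### 4.2 Lower bound

**Theorem 4.2 (Memory lower bound).** *Let $R\ge\Gamma$, and suppose some $\pi\in\Pi_b$ has regret at most $R$ in every Gaussian environment in $\mathcal E$. Put $q=\sigma^2ST/R^2$. Then $q\le CN$ and, if $q\ge1$,*

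$$b\ge\Big(1+\frac{cq}N\Big)\log_2q-C.\tag{2}$$

**Proof sketch.** The classes are drawn at random and visited in a known cyclic order. The entropy of the state splits as $H(Z)=I(\theta;Z)+H(Z\mid\theta)$.

A predictor with loss $\rho$ on a segment of length $L$ learns only $O(1)$ nats about the mean after its first $\rho^2/\sigma^2$ samples. Memory must therefore supply every digit between the scales $\sigma^2/\rho$ and $\rho/L$. This forces about $\log_2q$ bits per class into the first term. Accumulating evidence across visits forces the remaining bits into the second. Appendix B gives the proof.

To combine the theorems, define

$$b_*=\log_2\frac{N}{\log_2N},\qquad \Psi(b)=1+N2^{-b}+\frac{\log_2N}{1+(b-b_*)_+}.$$

**Corollary 4.3 (Memory–regret curve).** *Suppose $\kappa\le\kappa_0$ and $M\ge\log^2T$. For all $b\ge b_0(\kappa_0)$,*

$$R_T^\star(b)+\Gamma\ \asymp\ \sigma\sqrt{MT\,\Psi(b)}+\Gamma,\tag{3}$$

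*with constants depending only on $\kappa_0$. Suppose in addition that $S\le T^{1-\gamma}$ for some $\gamma>0$, that $T/S\ge C$, and that $\sigma^2\log(T/S)\le c\Delta^2\sqrt{T/S}$. Then $\Gamma$ can be deleted from the left side, with constants depending also on $\gamma$.*

For $b\le b_*$, the first term on the right is of order $\sigma\sqrt{ST}\,2^{-b/2}$.

**Corollary 4.4 (Memory for perfect reuse).** *Consider a sequence of problems with $N\to\infty$, $M\ge\log^2T$ and $\Gamma=O(\sigma\sqrt{MT})$. If $\kappa$ is bounded, then*

$$R_T^\star(b)=O(\sigma\sqrt{MT})\iff\liminf\frac{b}{\log_2(S/M)}>1.$$

*For arbitrary $\kappa$ this condition is still necessary, and a lower limit greater than $4$ is sufficient.*

Both corollaries are proved in Appendix C.

### 4.3 Discussion and extensions

**An example.** Take $\sigma=\Delta=1$, $D=2M$, $M\asymp T^{0.1}$, $S\asymp T^{0.4}$ and $b=\beta\log_2T$. The two benchmarks are $T^{0.7}$ and $T^{0.55}$, and Corollary 4.3 gives the following.

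| Memory | Order of minimax regret |
|---|---|
| $0<\beta<0.3$ | $T^{0.7-\beta/2}$ |
| $\beta=0.3$ | $T^{0.55}\sqrt{\log T/\log\log T}$ |
| $\beta>0.3$ | $T^{0.55}$ |

Predicting with means rounded to $b$ binary places costs $T^{1-\beta}$ in the worst case. That method first beats the no-reuse benchmark when $\beta>0.3$, where MR already attains perfect reuse.

**Scope.** Unlike ECR, MR uses the problem parameters. For unbounded $\kappa$, our bounds leave a factor of four in the memory threshold. For $M<\log^2T$, the scratch space in (1) may dominate. Under $p$-th power loss with $1<p<2$, the calculation in Section 1.1 suggests the factor $2^{-p(2-p)b/2}$, which we have not proved.

## 5 Conclusions

The memory needed to exploit recurrence is governed by the number of visits per class. Longer segments call for more precise estimates, but they also supply more of the leading digits, and the two effects cancel. It remains open whether the curve (3) can be attained without knowing the problem parameters.

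## A Proof of the upper bound

We use the units of Section 3. Since $\lambda\sqrt\ell\le\ell\eta$ and $\ell\le1+2\lambda^2/\eta^2$, the definitions give

$$S(\ell\eta+D)\lesssim\Gamma,\qquad \frac S\delta\lesssim\sqrt{\frac{ST}q}+\Gamma,\qquad \frac{T\delta}q\le\sqrt{\frac{ST}q}.\tag{4}$$

We first analyze MR without the halting rule, and bound its regret by the three left sides of (4).

Let $y_i,w_i$ be the expectations of $Y_i,W_i$. Let $\mathcal G_1$ be the event that $|Y_i-y_i|\le\eta$ for every complete block. Let $\mathcal G_2$ be the event that every window average in Algorithm 1 lies within its stated radius of its expectation. Each single deviation has probability at most $2T^{-3}$, so both events hold except with probability $O(T^{-2})$. Their failure adds $O(D)$ to the regret.

Assign an admission coin to every frame in advance. Let $\mathcal H$ be generated by these coins and the decision stream. It determines the runs, keys and deliveries, and is independent of the training coins and the estimation noise. We work on $\mathcal G_1\in\mathcal H$. The event $\mathcal G_2$ is used only for pathwise bounds, and we never condition on it. Keys are unhashed until Step 7.

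**Step 1 - Structure of runs and records.** Call a block *pure* if the mean is constant on it. Let $k_i$ count the changes inside block $i$, so $\sum_ik_i\le S$. Pairing consecutive rounds gives $\ell|w_i-y_i|\le k_iD$.

A run opened by a pure block of mean $\theta$ has $|a\eta-\theta|\le3\eta/2$. It therefore absorbs all later complete blocks of the same stationary segment. Hence there are at most $2S+1$ runs.

Every block in a run with address $a$ satisfies $|y_i-a\eta|\le4\eta$. A *$\theta$-run* is a run containing a pure block of mean $\theta$; its address is within $4$ of $\theta/\eta$. A *$\theta$-record* is a record whose key is within $12$ of $\theta/\eta$. We obtain three facts.

- Only a $\theta$-record can serve a $\theta$-run.
- Distinct keys differ by at least $9$, so there are at most three $\theta$-records for each $\theta$.
- Once a $\theta$-run creates a record, every $\theta$-run is served from then on.

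A block that lies in a $\theta$-run, or is delivered to a $\theta$-record, has $|y_i-\theta|\le24\eta<\Delta$. If it is pure, its mean must be $\theta$. Every such block therefore satisfies

$$\ell|w_i-\theta|\le k_i(24\ell\eta+D).\tag{5}$$

**Step 2 - Regret decomposition.** Call a complete block $i\ge2$ *regular* if it does not open a run and the mean is constant over blocks $i-1$ and $i$ together. At most $4S+3$ blocks are irregular.

We control these blocks by the interval argument of Lepski (1990). Suppose round $t$ has $u\ge1$ earlier observations in its segment. Let $n\le\ell$ be the largest power of two with $2n-1\le u$. The windows of length at most $n$ lie in the segment, so on $\mathcal G_2$ their intervals contain $\mu_t$. After the projection at scale $n$ the error is at most $2\lambda/\sqrt n$, and later projections cannot increase it. Thus

$$|\widehat\mu_t-\mu_t|\le2\eta+4\lambda u^{-1/2}\,\mathbf 1\{u<2\ell\}.$$

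When $u=0$ the error is at most $D$. Summing shows that irregular blocks contribute $O(S(\ell\eta+D))$.

In a regular block of mean $\theta$, all the intervals contain $\theta$ on $\mathcal G_2$. It suffices to bound the error of the lattice point $x$ nearest to the pilot $P_i$. Let $v$ be the lattice point nearest to $\theta$, and put $e_i=|v-\theta|\le\delta/2$. If $|P_i-v|<\delta/2$, then $x=v$. Otherwise $|x-v|\le2|P_i-v|\le4(|P_i-v|-\delta/4)$. In both cases,

$$|x-\theta|\le5e_i+4\big(|P_i-\theta|-\delta/4\big)_+.\tag{6}$$

**Step 3 - Pilot error.** Condition on $\mathcal H$. A completed epoch of a $\theta$-run with $n=2^j\ell$ estimation samples supplies the pilot for at most $4n$ rounds of regular blocks. Its bias contributes at most $4\sum_i\ell|w_i-\theta|$, summed over the blocks of the epoch. Its noise $\xi$ contributes at most

$$4n\,\mathbb E\big(|\xi|-\delta/4\big)_+\le4n\int_{\delta/4}^\infty2e^{-nx^2/2}dx\le4\sqrt{2\pi n}\,e^{-n\delta^2/32}.$$

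The sum of the last expression over powers of two is $O(1/\delta)$. By (5) and the bound on the number of runs, the second term of (6) contributes $O(S/\delta+S(\ell\eta+D))$ in total.

**Step 4 - Frequency of training.** Number the frames delivered to a record by $j=1,2,\dots$. Its schedule in this numbering depends only on its own training coins. We extend the schedule to all $j$.

**Lemma A.1.** *Each frame $j$ is a training frame with probability at most $2/G$.*

*Proof.* Let $A_{j,s}$ be the event that the record is waiting in stage $s$ just before frame $j$, and put $p_s=1/(Gn_s)$. For $i\ge1$ with $j-n_s<i\le j$,

$$\mathbb P(A_{j,s})\ge(1-p_s)^{j-i}\,\mathbb P(A_{i,s})\ge\tfrac12\mathbb P(A_{i,s}),$$

because $G\ge2$. Summing over these $i$, frame $j$ trains in stage $s$ with probability

$$p_s\sum_i\mathbb P(A_{i,s})\le\frac2G\,\mathbb P(A_{j,s}).$$

The events $A_{j,s}$ are disjoint for different $s$, and the claim follows. ∎

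**Step 5 - Residue error.** We bound $\sum_i2\ell e_i$ over regular blocks. A frame spans $2/\delta^2$ rounds, so it contributes at most $1/\delta$.

There are at most $2S+1$ incomplete frames. For each $\theta$, Step 1 shows that the expected number of undelivered complete frames in $\theta$-runs is at most $N$. These two kinds of frames contribute $O(S/\delta)$.

Now condition on $\mathcal H$ and fix a $\theta$-record that receives $n$ frames. Let $\beta_j$ be the absolute difference between $\theta$ and the average of $w_i$ in frame $j$, with $\beta_j=0$ for $j>n$. Let $\mathcal T_s$ be the training frames of stage $s$, and let $e^{(s)}$ be the distance from $\theta$ to the lattice they produce. The two roundings add at most $\delta2^{-r_s}$. The noise has expected magnitude at most $(n_sg\ell)^{-1/2}=\delta2^{-r_s}$. Hence, for every completed stage,

$$\mathbb E\big[e^{(s)}\mid\mathcal H,\text{training coins}\big]\le2\delta2^{-r_s}+\frac1{n_s}\sum_{j\in\mathcal T_s}\beta_j.\tag{7}$$

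This also holds for the initial lattice, with $r_0=0$, $n_0=1$ and $\mathcal T_0=\emptyset$.

The lattice from stage $s$ is used only during stage $s+1$. The length of that stage is independent of $\mathcal T_s$ and has mean at most $(G+1)n_{s+1}\le8Gn_s$. The expected sum of lattice errors over the $n$ frames is therefore at most

$$\sum_{s<Q}2\delta2^{-s}\cdot8G4^s+\frac{2n\delta}q+8G\sum_j\beta_j\,\mathbb P(j\text{ trains})\le32N\delta+\frac{2n\delta}q+16\sum_j\beta_j,\tag{8}$$

by Lemma A.1. Multiply by $2/\delta^2$ and sum over the at most $3M$ such records. Since $\beta_j/\delta^2\le\sum_{i\in\text{frame }j}\ell|w_i-\theta|$, inequality (5) bounds the result by

$$O\big(S/\delta+T\delta/q+S(\ell\eta+D)\big).$$

Together with Steps 2 and 3 and with (4), this gives the regret bound without halting.

**Step 6 - Memory.** We use the Chernoff bound in the following form. A sum of independent Bernoulli variables with mean at most $m$ exceeds $2m+3\log T$ with probability at most $T^{-3}$.

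Runs containing a pure block create at most $M$ records. The other runs contain at most $S/g$ frames, whose admission coins succeed at most $M/\log T$ times in expectation. Except with probability $T^{-3}$, the number of records is thus at most

$$M'=\lfloor M+2M/\log T+3\log T\rfloor.$$

Given $\mathcal H$, records train independently. By Lemma A.1 and a union bound over time, at most $2M'q/N+3\log T$ of them ever train simultaneously, except with probability $T^{-2}$.

On these events and $\mathcal G_1\cap\mathcal G_2$, the state can be encoded as follows.

- There are $K\le26\kappa M$ possible keys. The set in use takes at most $\log_2\binom{K+M'}{M'}\le M'\log_2(e(1+K/M))$ bits.
- Each record has fewer than $2q$ rank–residue pairs and one flag indicating whether it is training.
- Each training record has a counter with at most $q^2$ values and a sum with at most $q^3$ values. These take $5\log_2q$ bits.
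- The windows, run, pilot and current frame need $O(\log T)$ integers of $O(\log T)$ bits each.

Since $\log\kappa$ and $\log q$ are $O(\log T)$, the total is at most

$$M\big[(1+10q/N)\log_2q+\log_2\kappa\big]+O(M+\log^2T).$$

With this budget, halting has probability $O(T^{-2})$ and adds $O(D)$ regret.

**Step 7 - Hashed keys.** Suppose $\kappa>q^3$. The function $\phi$ takes $O(\log T)$ bits to store, and we include it in $\mathcal H$. Call the address that created a record its *true key*, and define $\theta$-records by true keys. A record is still created only if no true key lies within $8$ of the current address. Hence the bounds on the number of records and on undelivered frames are unchanged. Step 6 now applies with $K=Mq^3$, which gives (1).

A frame is *misrouted* if it is delivered to a record whose true key is more than $8$ from its address. Every true key is either within $4$ of some $\theta/\eta$, or is the address of a run with no pure block and a successful admission coin. Given the decision stream, this set of candidates has expected size at most $10M$ and is independent of $\phi$. A union bound over the $17$ keys examined shows that each frame is misrouted with probability at most $170/q^3$.

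Charge each misrouted frame $1/\delta$ for its own blocks, and set $\beta_j=q^2\delta$ for it. Inequality (7) remains true because $e^{(s)}\le\delta/2$ and $n_s\le q^2$. By (8), each misrouted frame adds $O(q^2/\delta)$ to the regret bound. There are at most $T\delta^2/2$ frames, so the expected addition is $O(T\delta/q)$. This proves Theorem 4.1. ∎

## B Proof of the lower bound

Here $\sigma=1$, the noise is Gaussian, and information is measured in nats.

### B.1 Cost of storing a mean

**Lemma B.1 (Information needed for fast recovery).** *Let $\theta$ be uniform on an interval of length $\Delta$, and let $U$ be arbitrary side information. Let $X_i=\theta+\varepsilon_i$, where the $\varepsilon_i$ are i.i.d. standard normal and independent of $(\theta,U)$. Suppose predictors $\widehat\theta_i(U,X_1,\dots,X_{i-1})$ satisfy*

$$\sum_{i=1}^L\mathbb E|\widehat\theta_i-\theta|\le\rho,\qquad\rho\ge1+1/\Delta.$$

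*Then $I(\theta;U)\ge\log(L/\rho^2)-19$.*

*Proof.* We may assume $L\ge\rho^2$. Write $X^k=(X_1,\dots,X_k)$. For each $k\le L$, one of the first $k$ predictors has risk at most $\rho/k$. Call it $\widetilde\theta_k$. Put $k_i=2^i\lceil\rho^2\rceil$, and choose $J$ with $L/2<k_J\le L$.

*Late samples carry little information.* Fix $i<J$, and write $k=k_i$ and $u=2^{-i/2}$. Given $(U,X^k)$, the mean of the next $k$ samples is sufficient for $\theta$. After centering at $\widetilde\theta_k$ and scaling, it equals $E+\xi$. Here $\xi$ is an independent standard normal variable, and $E=\sqrt k(\theta-\widetilde\theta_k)$ satisfies $\mathbb E|E|\le u$. For any law $P_0$, the variational bound on mutual information gives

$$I(\theta;X^{2k}\mid U,X^k)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(E,1)\,\|\,P_0\big).$$

Let $P_0$ put weight $1-u/2$ on $\mathcal N(0,1)$ and weight $u/2$ on the density $e^{-|x|}/2$. When $|E|\le1$, keeping only the first component bounds the divergence by $u+|E|$. When $|E|>1$, keeping only the second bounds it by

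$$\log(2/u)+|E|+1\le|E|\big(2+\log(2/u)\big).$$

The information is thus at most $u(3+\log(2/u))$. These bounds sum to less than $16$ over $i\ge0$.

*Comparison with the final accuracy.* The Gaussian capacity bound gives

$$I(\theta;X^{k_0}\mid U)\le\tfrac12\log(1+k_0\Delta^2)\le\log(\sqrt3\,\rho\Delta).$$

A variable with expected magnitude $m$ has differential entropy at most $\log(2em)$. Applying this to $\theta-\widetilde\theta_{k_J}$ and using the chain rule, we obtain

$$\log\frac{\Delta L}{4e\rho}\le I(\theta;U,X^{k_J})\le I(\theta;U)+\log(\sqrt3\,\rho\Delta)+16.$$

The claim follows since $\log(4e\sqrt3)<3$. ∎

### B.2 Cost of accumulating evidence

**Lemma B.2 (Entropy needed to retain a sum).** *Let $\xi_1,\dots,\xi_J$ be standard normal in $\mathbb R^M$. Let $Z_0$ be constant and let $Z_i=f_i(Z_{i-1},\xi_i,\zeta_i)$ be finite-valued, where all the $\xi_i$ and $\zeta_i$ are mutually independent. Put $F=\mathbb E[\sum_i\xi_i\mid Z_J]$ and $V=\mathbb E\|F\|^2$. Then $V\le JM$ and*

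$$\sum_{j=1}^JH(Z_j)\ge\frac V4\log\Big(1+\frac V{16M}\Big).$$

*Proof.* The first claim is Jensen's inequality. By the Markov property, $F_j=\mathbb E[F\mid Z_j]$ is the Doob martingale of $F$, with $F_0=0$. Put $v_i=\mathbb E\|F_i-F_{i-1}\|^2$ and $c_i=\mathbb E\langle F,\xi_i\rangle$. Then $\sum_iv_i=\sum_ic_i=V$, and $c_i=\mathbb E\langle F_j-F_{i-1},\xi_i\rangle$ whenever $i\le j$.

The Markov property also gives $H(Z_j\mid Z_i)\le H(Z_j\mid Z_{i-1},\xi_i)$. Since $\xi_i$ is independent of $Z_{i-1}$,

$$H(Z_j)=\sum_{i=1}^j\big[H(Z_j\mid Z_{i-1})-H(Z_j\mid Z_i)\big]\ge\sum_{i=1}^jI(\xi_i;Z_{i-1},Z_j).$$

A law with mean $m$ has divergence at least $\|m\|^2/2$ from the standard normal. Hence, for any function $A$ of $(Z_{i-1},Z_j)$, the $i$th term is at least $\mathbb E\langle A,\xi_i\rangle-\mathbb E\|A\|^2/2$. Taking $k=j-i+1$ and $A=(F_j-F_{i-1})/k$ gives

$$I(\xi_i;Z_{i-1},Z_j)\ge\frac{c_i}k-\frac{v_i+\dots+v_j}{2k^2}.$$

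Fix $k$ and sum over $i\le J-k+1$. Each $v_i$ appears at most $k$ times. By Cauchy–Schwarz, the $k-1$ omitted values $c_i$ sum to at most $\sqrt{VM(k-1)}$. The total is therefore at least

$$\frac{V-\sqrt{VM(k-1)}}k-\frac V{2k}\ge\frac V{4k}\qquad\text{for }k\le1+\Big\lfloor\frac V{16M}\Big\rfloor.$$

All these $k$ are at most $J$. Summing over them and discarding the other, nonnegative, information terms proves the lemma. ∎

### B.3 Combining the bounds

**Step 1 - A hard recurrent environment.** Let $n=\lfloor N\rfloor$ and $L=\lfloor T/(nM)\rfloor\ge T/(2S)$. Draw the coordinates of $\theta=(\theta_1,\dots,\theta_M)$ independently, with $\theta_m$ uniform on $[(2m-2)\Delta,(2m-1)\Delta]$. Run $n$ cycles, each visiting classes $1,\dots,M$ in order for $L$ rounds apiece. Keep the last mean on any remaining rounds. Every such environment lies in $\mathcal E$.

Fix a seed for which the regret averaged over $\theta$ is at most $R$. The policy is then deterministic. Let $Z^{(j)}$ be its state after cycle $j$. For $0\le j<n$, let $\rho_{j,m}$ be its expected loss on the visit to class $m$ in cycle $j+1$. These losses average at most $\rho:=R/(nM)$.

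We have $R/S\le\rho\le2R/S$. Since $R\ge\Gamma$, $D\ge4\Delta$ and $T\ge5$, it follows that

$$\rho\ge1+1/\Delta,\qquad \widetilde q:=L/\rho^2\ge q/8.$$

If $\widetilde q<100$, the theorem holds with a large enough $C$. Assume therefore that $\widetilde q\ge100$.

**Step 2 - Information about the means.** For visit $(j+1,m)$, let $U$ consist of $Z^{(j)}$, the means $\theta_{<m}$, and the noises from the earlier visits of cycle $j+1$. It determines the state at the start of the visit. By independence, $I(\theta_m;U)=I(\theta_m;Z^{(j)}\mid\theta_{<m})$. Apply Lemma B.1 with loss bound $\rho_{j,m}+\rho$. The chain rule and Jensen's inequality give

$$\sum_{j<n}I(\theta;Z^{(j)})\ge nM(\log\widetilde q-21).\tag{9}$$

**Step 3 - Information about the noise.** Choose $J<n$ with $M^{-1}\sum_m\rho_{J,m}\le\rho$. From each visit $(J+1,m)$, choose a prediction $\widehat\theta_m$ with risk at most $\rho_{J,m}/L$. With $\epsilon=2\rho/L$, Markov's inequality gives

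$$\frac1M\sum_m\mathbb P\big(|\widehat\theta_m-\theta_m|<\epsilon\big)\ge\frac12.\tag{10}$$

Let $\xi_{i,m}$ be the noise sum in visit $(i,m)$, divided by $\sqrt L$. Define

$$F=\mathbb E\Big[\sum_{i\le J}\xi_i\,\Big|\,\theta,Z^{(J)}\Big],\qquad V(\theta)=\mathbb E\big[\|F\|^2\mid\theta\big],\qquad \bar V=\mathbb EV(\theta).$$

We bound $\bar V$ by integration by parts, as in the van Trees inequality. Let $\psi_m$ be $\widehat\theta_m-\theta_m$ clipped to $[-\epsilon,\epsilon]$. Let $\Sigma_m$ be the sum of the class-$m$ noises observed before that prediction, which is the score for $\theta_m$. The function $\theta_m\mapsto\mathbb E_\theta\psi_m$ is absolutely continuous and bounded by $\epsilon$. Almost everywhere, its derivative is

$$\mathbb E_\theta[\psi_m\Sigma_m]-\mathbb P_\theta\big(|\widehat\theta_m-\theta_m|<\epsilon\big).$$

Integrating against the uniform prior yields

$$\mathbb P\big(|\widehat\theta_m-\theta_m|<\epsilon\big)\le\frac{2\epsilon}\Delta+\mathbb E[\psi_m\Sigma_m].$$

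Given $(\theta,Z^{(J)})$, the prediction is independent of the first $J$ cycles. The current visit's contribution to $\Sigma_m$ has expected magnitude at most $\sqrt L$. Writing $F^m$ for the $m$th coordinate of $F$, we get $\mathbb E[\psi_m\Sigma_m]\le\epsilon\sqrt L\,(\mathbb E|F^m|+1)$.

Average over $m$, and use (10), Cauchy–Schwarz and $1/\Delta\le\rho$:

$$\frac12\le\frac4{\widetilde q}+\frac2{\sqrt{\widetilde q}}\Big(1+\sqrt{\bar V/M}\Big).$$

Since $\widetilde q\ge100$, this implies $\bar V\ge M\widetilde q/64$. In particular $J\ge1$, and $\bar V\le JM$ gives $q\le512N$.

Within a visit, the deviations of the Gaussian noises from their average are independent of that average. They can therefore serve as the variables $\zeta_i$ in Lemma B.2. Apply the lemma conditionally on $\theta$. Its right side is convex and increasing in $V$, so

$$\sum_{j<n}H(Z^{(j)}\mid\theta)\ge\frac{M\widetilde q}{256}\log\Big(1+\frac{\widetilde q}{1024}\Big).\tag{11}$$

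**Step 4 - The final rate.** Each state has entropy at most $bM\log2$. Adding (9) and (11) and dividing by $nM$ gives

$$b\log2\ge\log\widetilde q-21+\frac{\widetilde q}{256N}\log\Big(1+\frac{\widetilde q}{1024}\Big).$$

Since $\widetilde q\ge q/8$, this implies (2) for $q$ above a universal constant. For smaller $q\ge1$, (2) holds after enlarging $C$. This proves Theorem 4.2. ∎

## C Proofs of the corollaries

**Lower bound in (3).** Apply Theorem 4.2 with $R=R_T^\star(b)+\Gamma$, and put $x=R^2/(\sigma^2MT)=N/q$. The bounds $q\le CN$ and $q\le C2^b$ give $x\gtrsim1+N2^{-b}$.

If $x\ge\log_2N$, then $x$ also dominates the last term of $\Psi(b)$. Otherwise $\log_2q\ge b_*\ge0.4\log_2N$, and (2) gives

$$b\ge b_*+\frac{c'\log_2N}{x}-C.$$

Rearranging shows again that $x$ dominates that term up to a constant. Hence $x\gtrsim\Psi(b)$.

**Upper bound in (3).** Under the hypotheses, (1) is at most $(1+10q/N)\log_2q+b_0$ for some $b_0=b_0(\kappa_0)$. Put $A=\max\{20,2^{b_0+2}\}$ and $x=A\Psi(b)$. Let $q$ be the largest power of two not exceeding $\max\{1,N/x\}$. Then MR has regret $O(\sigma\sqrt{MTx}+\Gamma)$, and it remains to check its memory.

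If $q=1$, it uses at most $b_0\le b$ bits per class. Otherwise it uses at most

$$\log_2(N/x)+\frac{10\log_2N}x+b_0.\tag{12}$$

If $b\le b_*$, then $x\ge A\max\{N2^{-b},\log_2N\}$. So (12) is at most $b-\log_2A+\frac12+b_0\le b$.

If $y=b-b_*>0$, then $x\ge A\log_2N/(1+y)$. So (12) is at most

$$b_*+\log_2(1+y)-\log_2A+\frac{1+y}2+b_0\le b,$$

where we used $\log_2(1+y)\le1+y/2$.

**The switching cost.** Choose the first $S$ means independently and uniformly from $\{0,D\}$, and keep the mean constant afterward. Every policy then has expected loss at least $SD/2$.

Proposition D.1 of Gafni et al. (2026) gives a minimax lower bound of $c(\sigma^2/\Delta)S\log(T/S)$ for unrestricted policies, provided $T/S\ge C$ and $\sigma^2\log(T/S)\le c\Delta^2\sqrt{T/S}$. Its environments are Gaussian with $S$ changes and means in $\{0,\Delta,\dots,(M-1)\Delta\}$, so they belong to $\mathcal E$. When $S\le T^{1-\gamma}$, the two bounds give $R_T^\star(b)\gtrsim\gamma\Gamma$. This completes the proof of Corollary 4.3. ∎

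**Proof of Corollary 4.4.** Suppose $R_T^\star(b)=O(\sigma\sqrt{MT})$. Apply Theorem 4.2 with $R=A\sigma\sqrt{MT}$ for a large constant $A$. Then $q=N/A^2$, and $\liminf b/\log_2N\ge1+c/A^2>1$.

Conversely, fix a small $\alpha>0$ and run MR with a power of two $q\in(\alpha N/2,\alpha N]$. Its regret is $O(\sigma\sqrt{MT})$. By (1), it uses at most $(1+10\alpha)\log_2N+O(1)$ bits per class for bounded $\kappa$, and at most $(4+10\alpha)\log_2N+O(1)$ in general. Choosing $\alpha$ small enough proves both claims. ∎
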